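# Lossless Continuous Patrolling: How Many Information Gathering Agents Can a Layout Absorb?

Claude

*Autonomous unpublished manuscript*

## Abstract

A patrolling agent loses information when it observes a location whose previous observation is still fresh. We ask when a team can avoid this loss for ever. Our agents move synchronously on a directed or undirected graph with $n$ vertices, and each observes only the vertex it occupies. An observation stays fresh for a *lifetime* that may depend on the agent, but not on the vertex. A plan is *lossless* if no vertex is visited while it is fresh.

We prove that a team that can be lossless for $n$ steps can be lossless for ever, from the same starting positions. Given the $n$-step plan, a linear-time algorithm finds vertex-disjoint simple cycles, and a time at which each agent leaves its planned route to circulate on one of them. With a common lifetime $\tau$ and free starting positions, the largest lossless team is therefore exactly the maximum of $\sum_C\lfloor |C|/\tau\rfloor$ over families of disjoint cycles. We obtain a similar formula for every finite mission length, which extends a theorem of Poljak from $\tau=1$ to all $\tau$. It also follows that deciding whether a lossless patrol exists is NP-complete, although the natural state space is exponential.

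The assumption on the sensors is essential. If observations of nearby vertices also interfere, the problem with given starting positions is PSPACE-complete for $\tau=3$, and a team can stay lossless for exponentially many steps before it is forced to fail.

*Keywords:* Multi-Agent Patrolling, Information Gathering, Double Counting, Headway, Cycle Packing, Stable Matching

## 1. Introduction

In a changing environment, an observation informs a team for a limited time, after which the location is worth visiting again. Stranders et al. (2013) call this property *temporality*, and build on it a model of continuous patrolling with a submodular observation value. Much of their multi-agent algorithm is concerned with *double counting*. This is synchronous when two agents observe a place together, and asynchronous when one arrives too soon after another. Their algorithm charges a penalty for it.

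We ask when there need be no double counting at all. Their first example has four agents and observations that last four steps. The team collects 4, 12, 16 and 13 units in successive steps, where 16 is the most that one step can yield. On which layouts can a team collect the maximum at every step? How many agents can a layout absorb before diminishing returns become unavoidable? And how far ahead must a team look to be sure of never being forced into a loss?

Counting visits does not answer these questions. Take two triangles joined by a long corridor, with lifetime 3. One agent can tour the whole graph without loss, turning round in the triangles. Each vertex can accept a visit every third step, which suggests room for about $n/3$ agents. In fact there is room for two.

One way to avoid loss is to choose disjoint cycles and send a well-spaced *convoy* round each. Stranders et al. caution that equal spacing on a circular route need not be optimal in their model. Indeed, a general patrol has far more freedom than a convoy. Agents can cross each other's routes, share corridors in alternating directions, and repeat their joint motion only after a very long time. We show that none of this freedom helps a team to be lossless.

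For agents that observe only their own vertex, with lifetimes that do not depend on the vertex, our contributions are:

- **A convoy theorem.** Every lossless plan of finite horizon can be converted, in linear time, into convoys on disjoint paths and cycles, possibly with new starting positions (Theorem 1).
- **A look-ahead theorem.** If the horizon is at least $n$, only cycles occur, and the agents can reach them from their actual starting positions without loss (Theorem 2). The bound $n$ is best possible, and does not grow with the team or the lifetimes.
- **The exact capacity of a layout.** For a common lifetime and free starting positions, we determine the largest lossless team for every mission length (Corollary 1). Each further agent forces a loss in every $n+1$ steps (Corollary 2).
- **The complexity of the problem.** It is NP-complete. On undirected layouts with free starting positions, it takes linear time for a fixed team size and a fixed common lifetime $\tau\ge3$ (Corollaries 4 and 5).

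We also show that the look-ahead theorem fails exponentially once nearby vertices interfere (Theorem 3).

Section 2 reviews earlier work and Section 3 defines the problem. Section 4 gives the algorithm, which Section 5 analyses. Section 6 varies the assumptions and Section 7 concludes.

## 2. Related Work

Structural results on repeated visits differ in whether the gaps between visits are bounded from above or from below, and in whether the motion ends. Table 1 places our result in these terms.

| Work | Gaps between visits | Motion | Structure |
|---|---|---|---|
| Afshani et al. (2022); arXiv:2612.46326 | bounded above | perpetual | cyclic tours |
| Poljak (1989) | at least 1 | any finite horizon | disjoint paths and cycles |
| Bhaskar et al. (2025) | at least a common headway | one source to one sink, waiting allowed | disjoint paths |
| This paper | at least an agent's own lifetime | finite or perpetual | disjoint paths and cycles |

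*Table 1: Structural results on repeated visits.*

*Upper bounds on gaps.* Most patrolling theory seeks to keep every location recently visited. Elmaliach et al. (2009) do this by spacing robots along a cycle. Afshani et al. (2022) showed that cyclic strategies for $k$ robots come within a factor $2(1-1/k)$ of the optimal maximum latency, and conjectured that they are optimal. The recent preprint *Optimal Cyclic Patrols for Min-Max Latency* takes up that conjecture, with an argument that also uses matchings. Mallya et al. (2025) obtain $\epsilon$-optimal recurrent strategies for a family of idleness objectives.

Our constraint points the other way. Under an upper bound on gaps, extra visits are harmless and routes may overlap. Under a lower bound, every visit can obstruct another, so the routes we construct must be both long and disjoint.

*Unit gaps.* With lifetime 1, a lossless plan is a set of disjoint paths in the time-expanded graph. Poljak (1989), studying the ranks of matrix powers, showed that the maximum number of such walks is attained on disjoint paths and cycles. This is the case $\tau=1$ of Corollary 1. It is akin to the optimality of repeated flows over time (Ford and Fulkerson, 1958; Orlin, 1983). For larger lifetimes, the constraints couple different layers of the time-expanded graph, and no longer describe an ordinary flow.

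*Headways.* The closest result for larger gaps is the convoy theorem of Bhaskar et al. (2025), from whom we take the word. They route identical trains from one source to one sink under a minimum headway, and prove that some fastest routing uses arc-disjoint convoys. Their trains may wait, and their uncrossing procedure deletes cycles, because shorter routes are better. Our agents have no destination and cannot wait without loss unless their lifetime is 1, so long cycles are exactly what we need to find. We also allow unequal lifetimes and, for perpetual motion, prescribed starting positions. We know of no earlier characterisation of perpetual motion for a team with gaps larger than 1.

*Technique.* Our algorithm is a form of deferred acceptance (Gale and Shapley, 1962), in which each vertex prefers early departures and late arrivals. Stable matchings have been used before to splice systems of paths, notably by Diestel and Thomassen (2006). The additional observation here is that stability forces the resulting cycles to be long enough, and supplies a safe schedule for joining them.

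## 3. Problem Definition

### 3.1. The Layout and the Agents

**Definition 1 (Layout).** A layout is a directed graph $G=(V,E)$ with $n$ vertices. An undirected edge is a pair of opposite arcs, and the option of staying put is a loop. Paths and cycles are simple and directed, and cycles may have one or two vertices. We write $|K|$ for the number of vertices of a path or cycle $K$, and $h\le n$ for the largest number of vertices on a path.

**Definition 2 (Plan).** There are $M$ agents, and agent $i$ has an integer lifetime $\tau_i\ge1$. A plan of horizon $T$ gives each agent a walk $x_i(0),\dots,x_i(T)$ in $G$. A *patrol* is a plan of infinite horizon.

**Definition 3 (Lossless Plan).** The visit of agent $i$ to $x_i(t)$ at time $t$ has *freshness interval* $[t,t+\tau_i)$. Two distinct visits *conflict* if they are to the same vertex and their freshness intervals meet. They may belong to the same agent. A plan is lossless if it has no conflict.

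A team that is already deployed also has a *history*, which is a set of visits at negative times. A plan is *lossless after* a history if their union has no conflict.

**Definition 4 (Convoy Plan).** A convoy plan uses a family of vertex-disjoint paths and cycles. Each agent $i$ is assigned to one of them, say $(v_0,v_1,\dots)$, and has an integer *phase* $\varphi_i$. At time $t$ it occupies $v_{t-\varphi_i}$. On a cycle $K$, the index is read modulo $|K|$. On a path, it must stay in range.

### 3.2. The Objective

Suppose that all lifetimes equal $\tau$. Following Stranders et al. (2013), let $f$ be a non-decreasing submodular function on finite sets of observations $(v,t)$, with $f(\emptyset)=0$. The reward $\rho_t$ is the increase in $f$ due to the observations made at time $t$.

**Definition 5 (Sharp Value Function).** The function $f$ is *sharp*, with constants $c,\Delta>0$, if:

1. $f(A)=c|A|$ whenever $A$ has no two observations of one vertex less than $\tau$ apart;
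2. $f(\{(v,t),(v,t')\})\le 2c-\Delta$ whenever $|t-t'|<\tau$, including when $t=t'$.

**Example 1.** Let $f(A)$ be the total time for which vertices are kept fresh by $A$. A visit then earns the time since the previous visit, capped at $\tau$. This is the value function in the first example of Stranders et al., and it is sharp with $c=\tau$ and $\Delta=1$.

Another sharp function is the information that noisy measurements give about independent, identically distributed stationary Gaussian processes, one per vertex, whose covariance is non-zero exactly at lags below $\tau$.

Order the visits by time, breaking ties by agent, and call a visit *stale* if it conflicts with an earlier one. By submodularity, every visit adds at most $c$ to a sharp function, and a stale visit adds at most $c-\Delta$. In a lossless patrol every visit adds $c$. Hence, for $0<\gamma<1$,

$$\sum_{t\ge0}\gamma^t\rho_t\le\frac{cM}{1-\gamma},$$

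with equality exactly for lossless patrols.

**Example 2.** The model also describes the cluster level at which Stranders et al. coordinate their agents. Let the vertices be their clusters, with an arc whenever two clusters, equal or not, share a transit node. Suppose that each subpatrol takes one round of $B$ steps and that $B$ divides $\tau$. Give every agent lifetime $\tau/B+1$, measured in rounds. A plan is then lossless exactly when agents never share a cluster and enter only clusters that have fully recovered. The sensing range within a cluster plays no part.

## 4. Settling a Team into Convoys

**Objective 1.** *Given a lossless plan of finite horizon $T$, find disjoint paths and cycles with room for all the agents, and a point at which each agent can join one.*

A single agent can follow its walk until a vertex repeats, since the loop it has closed is long enough. With several agents, the loops intersect, and repairing one intersection can create others. Our algorithm controls these repairs with two counters per vertex, both of which only increase.

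### 4.1. Numbering the Visits

Extend the walk of each agent $i$ by a visit at time $T+1$ to a new private vertex $z_i$, called a *terminal*. Number the visits to each vertex $v$ chronologically, as $(v,1),\dots,(v,N_v)$.

Let $t(v,j)$ be the time of visit $(v,j)$, and let $r(v,j)$ be the right end of its freshness interval. Put $r(v,0)=-\infty$. Since the plan is lossless,

$$r(v,j-1)\le t(v,j)<r(v,j)\qquad(1\le j\le N_v).\tag{1}$$

For $u\in V$, let $\mathrm{next}(u,k)$ be the following visit of the agent that makes $(u,k)$. Both visits have the same lifetime, so

$$\mathrm{next}(u,k)=(v,l)\quad\Longrightarrow\quad t(v,l)=t(u,k)+1,\qquad r(v,l)=r(u,k)+1.\tag{2}$$

### 4.2. The Settle Algorithm

Algorithm 1 maintains counters $a_v\le b_v$, a set $S$ of vertices, and a set of arcs called *links*. A visit $(v,j)$ is *passed* if $j\le a_v$, and *reached* if $j\le b_v$. A vertex with no outgoing link tries its departures in chronological order. Each vertex accepts the latest arrival offered so far.

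**Algorithm 1** Settle

```
Require: a lossless plan of finite horizon, extended by terminals
 1: a_v ← 0 and b_v ← 0 for every vertex v; there are no links
 2: S ← the starting vertices; b_s ← 1 for every s in S
 3: while some non-terminal u in S has no outgoing link do
 4:     if a_u = b_u then
 5:         remove u from S, and delete the link entering u, if any
 6:     else
 7:         a_u ← a_u + 1;  (v, l) ← next(u, a_u)
 8:         if l > b_v then
 9:             b_v ← l;  add v to S
10:             delete the link entering v, if any;  add the link (u, v)
11: return S, the links and the counters
```

We call the connected components of the final graph of links on $S$ the *tracks*. The *entry visit* of agent $i$ is its first visit that is not passed at termination, and $e_i$ is the time of that visit.

**Example 3.** Let $\tau_1=\tau_2=2$. Agent 1 walks $A,B,C,A,D$ and agent 2 walks $E,F,D,B,C$.

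Starting from $A$, the algorithm closes the cycle $A\to B\to C\to A$, which has room for only one agent. Starting from $E$, it builds $E\to F\to D$ and then offers $B$ a later arrival. The link $D\to B$ replaces $A\to B$. Now $A$ tries its second departure, and $A\to D$ replaces $F\to D$. Finally $F$ and $E$ are removed.

The only track is the cycle $D\to B\to C\to A\to D$, which has room for both agents. Agent 2 enters it at $B$ at time 3, and agent 1 enters it at $D$ at time 4.

## 5. Theoretical Analysis

### 5.1. Correctness

**Lemma 1.** *Settle runs in time $O(n+M(T+1))$ and maintains the following invariants.*

- **(I1)** *$0\le a_v\le b_v\le N_v$. If $v\in S$ then $b_v\ge1$, and if $v\notin S$ then $a_v=b_v$. Terminals have $a_v=0$ and no outgoing link.*
- **(I2)** *Links join vertices of $S$, and each vertex has at most one incoming and one outgoing link. If $(u,v)$ is a link, then $a_u\ge1$ and $\mathrm{next}(u,a_u)=(v,b_v)$.*
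- **(I3)** *If $v\in S$ has no incoming link, then $t(v,b_v)=0$.*
- **(I4)** *Every visit at time 0 is reached, and so is the successor of every passed visit.*

*Proof.* The starting vertices are distinct, and each starting visit is the first at its vertex. So the invariants hold after line 2.

Line 5 removes a vertex that has $a_u=b_u$ and no outgoing link. No other vertex loses an incoming link, so the invariants persist.

Line 7 increases $a_u$ only when $a_u<b_u$ and $u$ has no outgoing link, which preserves (I1) and (I2). It creates one new passed visit, with successor $(v,l)$. If $l\le b_v$, this successor is already reached. Otherwise lines 9 and 10 make it reached, put $v$ in $S$, and give $v$ a single incoming link that satisfies (I2). In both cases all four invariants hold at the end of the iteration.

Line 7 runs at most once per visit. Every removal from $S$ follows an insertion in line 2 or line 9. Hence there are $O(M(T+1))$ iterations. Each takes constant time if we keep a list of the vertices eligible in line 3, and one chronological scan numbers the visits. ∎

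At termination, every non-terminal vertex of $S$ has an outgoing link. By (I1) and (I2), each track is therefore either a cycle of $G$ or a path that ends at a terminal.

Every agent has an entry visit, because its terminal visit is never passed. By (I4) and induction along its walk, *all its visits up to and including the entry visit are reached*. The entry visit $(v,j)$ thus satisfies $a_v<j\le b_v$, so $v$ lies on a track by (I1). We assign the agent to that track.

List the vertices of a track in order as $v_0,\dots,v_m$, starting anywhere if it is a cycle. If agent $i$ enters at $v_p$, define

$$\varphi_i=e_i-p,\qquad J_i=[\varphi_i,\varphi_i+\tau_i).$$

The next lemma shows that each track has room for its agents.

**Lemma 2.** *The intervals $J_i$ of the agents assigned to one track are pairwise disjoint. Moreover:*

1. *If the track is a cycle $K$, they all lie in one half-open interval of length $|K|$.*
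2. *If the track is a path, then $m\ge T+1$, and $T+1-m\le\varphi_i\le0$ for each of its agents.*

*Proof.* Put

$$\alpha_p=r(v_p,a_{v_p})-p,\qquad \beta_p=r(v_p,b_{v_p})-p .$$

By (I1) and (1), $\alpha_p\le\beta_p$. By (I2) and (2), $\beta_{p+1}=\alpha_p$ for $p<m$. So the intervals

$$[\alpha_m,\beta_m),\ [\alpha_{m-1},\beta_{m-1}),\ \dots,\ [\alpha_0,\beta_0),$$

some of which may be empty, partition $[\alpha_m,\beta_0)$ in this order.

Suppose that agent $i$ has entry visit $(v_p,j)$. Then $J_i$ is the freshness interval of that visit, shifted by $-p$. Since $a_{v_p}<j\le b_{v_p}$, (1) gives $J_i\subseteq[\alpha_p,\beta_p)$. Agents that enter at different vertices therefore have disjoint intervals. Agents that enter at the same vertex have disjoint intervals because the plan is lossless.

If the track is a cycle, then $(v_m,v_0)$ is also a link. By (2),

$$\beta_0=r(v_m,a_{v_m})+1=\alpha_m+m+1=\alpha_m+|K|,$$

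which proves the first claim.

If the track is a path, then $t(v_0,b_{v_0})=0$ by (I3). Along each link,

$$t(v_{p+1},b_{v_{p+1}})=t(v_p,a_{v_p})+1\le t(v_p,b_{v_p})+1 .$$

Hence $t(v_p,b_{v_p})\le p$ for all $p$. At the terminal $v_m$ this gives $T+1\le m$. For an agent entering at $v_p$ it gives $e_i\le p$, that is, $\varphi_i\le0$.

Finally, an agent entering at the terminal has $\varphi_i=T+1-m$. An agent entering at $v_p$ with $p<m$ has $\varphi_i\ge\alpha_p\ge\beta_m>T+1-m$. ∎

**Theorem 1.** *From any lossless plan of finite horizon $T$, one can compute in time $O(n+M(T+1))$ a lossless convoy plan with the same agents and the same horizon. The starting positions may change.*

*Proof.* Use the tracks, with terminals deleted, and the phases $\varphi_i$. On a path, Lemma 2 gives $0\le t-\varphi_i\le m-1$ for $0\le t\le T$, so no agent runs off the path.

The freshness intervals of agent $i$ at $v_q$ are among the following: $J_i+q$ on a path, and $J_i+q+k|K|$ with $k\in\mathbb Z$ on a cycle $K$. By Lemma 2, all these intervals are pairwise disjoint. Different tracks share no vertex, so the convoy plan is lossless. ∎

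On cycles, this argument shows that the convoy is lossless at all times, not just up to $T$. It remains to bring the agents there.

**Theorem 2.** *Let a plan of finite horizon $T\ge h$ be lossless after a given, possibly empty, history. Then every track is a cycle. Let each agent $i$ follow the plan until time $e_i\le T$, and then circulate on its track for ever. This patrol is lossless after the same history.*

*Proof.* By Lemma 2, a path track would contain a path of $G$ with at least $T+1>h$ vertices. So all tracks are cycles. In particular, no entry visit is at a terminal, and $e_i\le T$.

Call a visit of agent $i$ in the patrol *old* if its time is at most $e_i$, and *new* otherwise. Old visits belong to the plan, so they conflict neither with each other nor with the history. New visits belong to the convoys of Theorem 1, so they do not conflict with each other. For the remaining pairs we show that

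$$\text{every new visit to a vertex } w \text{ occurs at a time at least } r(w,b_w).\tag{3}$$

Suppose that an agent is at a vertex $u$ of its cycle at a time $t\ge r(u,a_u)$. By (1), this holds at its entry visit. Let $(u,w)$ be the link leaving $u$. By (I2) and (2), the agent arrives at $w$ at time

$$t+1\ \ge\ r(u,a_u)+1\ =\ r(w,b_w)\ \ge\ r(w,a_w).$$

So (3) holds for this visit, and the supposition holds again at $w$. Induction proves (3).

Every old visit to $w$ is reached, so its freshness interval ends by $r(w,b_w)$. A visit to $w$ in the history begins before $(w,1)$ and does not conflict with it, so its interval ends by $t(w,1)<r(w,b_w)$. By (3), neither kind of visit conflicts with a new one. ∎

The bound on $T$ cannot be lowered. On a path with $n$ vertices, one agent of lifetime at least 3 has a lossless plan of horizon $n-1$, but no lossless patrol. Disjoint copies of the path show that horizon $h-1$ is insufficient for every team size.

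### 5.2. Solution Quality

For a common lifetime $\tau$ and free starting positions, let $\nu_T$ be the largest number of agents that have a lossless plan of horizon $T$. We call $\nu=\nu_\infty$ the *capacity* of the layout.

**Corollary 1.** *For a common lifetime $\tau$ and every finite $T$,*

$$\nu_T=\max\left\{\sum_{C}\left\lfloor\frac{|C|}{\tau}\right\rfloor+\sum_{P}\left\lceil\frac{|P|-T}{\tau}\right\rceil\right\},$$

*where the maximum is over vertex-disjoint families of cycles $C$ and paths $P$ with $|P|>T$. Consequently,*

$$\nu=\nu_h=\max\sum_C\left\lfloor\frac{|C|}{\tau}\right\rfloor ,$$

*where the maximum is over families of vertex-disjoint cycles.*

*With unequal lifetimes and free starting positions, a lossless patrol exists if and only if the agents can be assigned to vertex-disjoint cycles so that the lifetimes on each cycle $C$ sum to at most $|C|$.*

*Proof.* By Lemma 2, the lifetimes on a cycle track $C$ sum to at most $|C|$. With a common lifetime, the phases on a path $P$ lie in $[T+1-|P|,0]$ and are at least $\tau$ apart. There are therefore at most

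$$\left\lfloor\frac{|P|-T-1}{\tau}\right\rfloor+1=\left\lceil\frac{|P|-T}{\tau}\right\rceil$$

of them. This proves the upper bounds, since paths do not occur when $T\ge h$.

Conversely, on a cycle choose the phases so that the intervals $J_i$ are consecutive. On a path choose the phases $0,-\tau,-2\tau,\dots$. The resulting convoys are lossless, as in Theorem 1. ∎

For the two triangles of the introduction, this gives $\nu=2$ however long the corridor is. The next corollary shows that an oversized team cannot make its losses arbitrarily rare.

**Corollary 2.** *Let $f$ be sharp. If $M\le\nu$, some patrol earns $cM$ at every step. If $M>\nu$, every patrol earns at most*

$$cM(h+1)-\Delta(M-\nu)$$

*in every block of $h+1$ consecutive time steps.*

*Proof.* The first claim follows from the definition of $\nu$. For the second, the agents that make no stale visit in the block form a lossless plan of horizon $h$. There are at most $\nu_h=\nu$ such agents, so the block contains at least $M-\nu$ stale visits. ∎

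The dependence on $h$ is asymptotically exact. Take the first function of Example 1 with $\tau=3$, and one agent sweeping an undirected path with $n\ge3$ vertices. Here $\nu=0$, and the agent loses one unit every $n-1$ steps. Corollary 2 forces a loss of one unit every $n+1$ steps.

Theorem 2 also gives a long-run guarantee for receding horizon control.

**Corollary 3.** *Suppose that a controller replans every $d\ge1$ steps with horizon $h+d$, and chooses a plan that is lossless after the history whenever one exists. If it finds such a plan once, it finds one at every later replanning.*

*Proof.* After $d$ steps, the unexecuted part of the plan has horizon $h$ and is lossless after the updated history. Theorem 2 then provides a lossless patrol from the current positions, and its first $h+d$ steps are a suitable plan. ∎

### 5.3. Computational Complexity

A direct decision procedure searches a state space that records the position of every agent and the remaining freshness of every vertex. This space is exponentially large, so such a search need not yield a short witness. Theorem 2 always does.

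**Corollary 4.** *Deciding whether a team has a lossless patrol is NP-complete, with either free or given starting positions. It is NP-hard already on undirected layouts.*

*Proof.* We may assume $M\le n$. By Theorem 2, a lossless plan of horizon $n$ is a certificate.

For hardness, take one agent of lifetime $n\ge3$. By Corollary 1, a lossless patrol requires a Hamiltonian cycle. Such a cycle gives a lossless patrol from any starting vertex. Deciding whether one exists is NP-hard (Karp, 1972). ∎

**Corollary 5.** *On undirected layouts with a common lifetime $\tau\ge3$, the capacity does not increase when we pass to a graph minor. For fixed $M$ and $\tau$, whether $\nu\ge M$ can be decided in linear time.*

*Proof.* Cycles with one or two vertices contribute nothing to Corollary 1. Disjoint cycles in a minor lift to disjoint cycles, at least as long, in the original graph. This proves the first claim.

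The graphs with $\nu<M$ thus form a minor-closed class, and this class omits the cycle of length $M\tau$, which is planar. Every minor-closed class that omits a planar graph can be recognised in linear time (Bodlaender, 1996). ∎

In particular, lengthening a corridor never reduces the capacity of such a layout, even though it may disrupt the timing of a given patrol.

## 6. Further Extensions

### 6.1. Unequal Travel Times

If an arc takes $\ell$ steps to traverse, for a positive integer $\ell$, replace it by a directed path of $\ell$ arcs. For agents that start at original vertices, a conflict at an inner vertex of this path implies a conflict at its first vertex. The subdivision therefore adds no constraint, and Theorem 2 applies with $h$ measured in the subdivided graph.

### 6.2. Lifetimes That Depend on the Vertex

Equation (2) uses the fact that a lifetime does not change along a walk. Without this, convoys on simple cycles do not suffice.

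Take two triangles that share one vertex. Give the shared vertex lifetime 3 and the other vertices lifetime 6. An agent that alternates between the triangles is lossless. An agent confined to any simple cycle is not.

### 6.3. Interference Between Nearby Vertices

Now embed the vertices in the plane. Call a plan *$\delta$-lossless* if no two distinct visits are both less than $\delta$ apart in space and less than $\tau$ apart in time. This corresponds to a positive locality radius in the model of Stranders et al.

**Theorem 3.** *For $\tau=3$, undirected layouts and given starting positions, deciding whether a $\delta$-lossless patrol exists is PSPACE-complete. Moreover, there are instances with $n$ vertices that have a $\delta$-lossless plan of horizon $2^{\Omega(n)}$, but no $\delta$-lossless patrol.*

*Proof.* For membership, let a state record the last two positions of every agent. A patrol exists if and only if a cycle of legal transitions is reachable. This can be checked in nondeterministic polynomial space, and hence in polynomial space (Savitch, 1970).

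For hardness, consider a row of $M$ cells over a finite alphabet $\Sigma$, with a boundary symbol $\#$ beyond each end. All cells are updated simultaneously by a partial rule $g(\sigma_-,\sigma,\sigma_+)$, applied to a cell and its two neighbours. The automaton halts when the rule is undefined at some cell.

By the usual encoding of a space-bounded Turing machine, there is a fixed rule for which it is PSPACE-hard to decide whether an initial word $w$ runs for ever. There is also a fixed rule, implementing a binary counter, that halts only after $2^{\Omega(M)}$ updates. We simulate any fixed rule on a layout with $O(M)$ vertices, which proves both claims.

*The layout.* Let $\Gamma$ be the domain of $g$. Let $\Gamma_i$ consist of the triples in $\Gamma$ that have $\sigma_-=\#$ exactly when $i=1$, and $\sigma_+=\#$ exactly when $i=M$. Put $R=2|\Gamma|^2$, and identify $\{1,\dots,R\}$ with $\Gamma\times\Gamma\times\{0,1\}$. For each cell $i$, create:

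- a *hub* $(i,\sigma)$ for each $\sigma\in\Sigma$;
- for each $y=(\sigma_-,\sigma,\sigma_+)\in\Gamma_i$, a *lane* from hub $(i,\sigma)$ through new vertices $(i,y,0),\dots,(i,y,R+1)$ to hub $(i,g(y))$;
- a starting vertex $s_i$ for agent $i$, adjacent only to hub $(i,w_i)$.

*The embedding.* Say that $y=(\sigma_-,\sigma,\sigma_+)\in\Gamma_i$ and $y'=(\sigma'_-,\sigma',\sigma'_+)\in\Gamma_{i+1}$ *disagree* if $\sigma_+\ne\sigma'$ or $\sigma\ne\sigma'_-$. Partition the vertices into *sites*:

- For each $i$, the vertices $(i,y,0)$ form one site.
- For each $i$, the vertices $(i,y,R+1)$ together with $s_i$ form the *arrival site* of cell $i$.
- For each disagreeing pair $y\in\Gamma_i$, $y'\in\Gamma_{i+1}$, the vertices $(i,y,k)$ and $(i+1,y',k)$ form a site, where $k=(y,y',i\bmod2)$.
- Every other vertex forms a site on its own.

These sites are disjoint, because the label $k$ determines the only possible partner of a vertex. Set $\delta=n$, and place the vertices of the $j$th site at $(jn,0),(jn,1),\dots$. Two vertices are then less than $\delta$ apart exactly when they share a site.

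*The simulation.* In a $\delta$-lossless plan, no agent returns to a site after two steps. Agent $i$ reaches its first hub at time 1, from its arrival site. Whenever it reaches a hub from that site, it must leave by the first vertex of a lane. It cannot reverse, so it follows the lane to the next hub, which it again reaches from its arrival site.

All agents therefore move in synchronised laps of $R+3$ steps. Visits to any one site occur at times that are congruent modulo $R+3$. So the only possible conflicts arise when neighbouring agents choose disagreeing lanes in the same lap, and every such choice does produce a conflict.

Suppose that the occupied hubs spell the current word. A lap avoids conflict exactly when every agent chooses the triple that consists of its own symbol and the true symbols of its neighbours. These lanes all exist exactly when the automaton does not halt, and they lead to the hubs that spell the next word. Hence the team can complete as many laps as the automaton makes updates, and no more. ∎

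Unless NP equals PSPACE, no polynomially checkable certificate, whether a convoy or anything else, characterises $\delta$-lossless patrolling in general. In Example 2, this difficulty is removed by the separation of the clusters.

## 7. Conclusions and Future Work

For agents that observe only their own vertex, with lifetimes independent of the vertex, we have characterised when double counting can be avoided for ever. It can be avoided exactly when it can be avoided for $n$ steps. In that case the team can settle, without loss, into convoys on disjoint cycles. For a common lifetime, this determines the capacity of every layout at every mission length.

These results concern the lossless regime. Above the capacity we give only an upper bound on the reward, and the structure of optimal patrols there remains open. A lossless patrol may also leave some vertices unvisited. This is optimal for a sharp value function, but may be unacceptable when coverage is required. Finally, the embedding in Theorem 3 is artificial, and it would be useful to know whether a polynomial look-ahead suffices on grids with a fixed sensing radius.
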